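# Approximation thresholds for chains and bounded-depth networks of variable-intensity activities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well projects with variable-intensity activities can be scheduled in polynomial time when the precedence network consists of parallel chains or has bounded depth. For chains, $m$ resources and $T$ periods, all deadlines can be met at no more than twice the optimal cost if the capacities are enlarged by a factor $O(\log (mT)/\log\log (mT))$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, this factor is optimal up to a constant, even for one resource of constant capacity. Under the same assumption, the best ratio for the makespan of chains with constant capacities is $\Theta(\log m/\log\log m)$, where $m$ is part of the input. For networks of fixed depth $h$, both thresholds equal $h$ unless $\mathrm P=\mathrm{NP}$. The logarithmic lower bounds come from a new gap theorem for hypergraph coloring, which also gives a tight bound for vector scheduling. Finally, in arbitrary networks with constant capacities, keeping each intensity constant increases the minimum makespan by a factor $\Theta(\log m)$ in the worst case.

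**Keywords:** Project scheduling – Variable intensity – Hardness of approximation – Hypergraph coloring

## 1. Introduction

In capacity planning, the speed of an activity is often chosen anew in every period, and its resource usage follows that speed. Kis [15] studied this model under the name RCPSVP.

An instance has a set $N$ of activities, a set $R$ of $m$ resources, periods $1,\dots,T$ and an acyclic precedence network $D=(N,A)$. Activity $i$ has a window $\{r^i,\dots,d^i\}$, a maximum intensity $a^i\le 1$ and demands $q^i_k\ge0$. A *plan* gives each activity intensities $0\le x^i_t\le a^i$ that sum to 1 and vanish outside its window. If $(i,j)\in A$, every period in which $i$ is executed must precede every period in which $j$ is executed.

The *load* of resource $k$ in period $t$ is $\sum_i q^i_kx^i_t$. Up to $b^k_t$ units are free, and $\bar b^k_t$ further, external units cost $c^k_t\ge0$ each. A plan is *feasible* if no load exceeds $b^k_t+\bar b^k_t$. We seek a feasible plan of minimum cost.

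Feasibility is strongly NP-complete [15], so an efficient method has to give something up. It can give up capacity or time.

* A plan is *$\alpha$-feasible* if it is feasible after all $b^k_t$ and $\bar b^k_t$ are multiplied by $\alpha$. Its cost is measured in the enlarged instance. An algorithm has *capacity factor* $\alpha$ if it returns such a plan for every feasible instance.
* In the *makespan problem*, capacities are constant, and there are no windows and no external capacity. We minimize the number of periods.

Earlier work gives exact methods [11, 15], polyhedral results [15, 22] and a study of special cases [23]. To our knowledge, the best achievable factor was not known for either problem.

We say that an instance consists of *chains* if $D$ is a disjoint union of directed paths. Its *depth* is the largest number of activities on a path. Put $\lambda(z)=\ln z/\ln\ln z$ for $z\ge16$, and $\lambda(z)=\lambda(16)$ for smaller $z$. We prove the following thresholds, with $m$ part of the input.

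| Network | Capacity factor | Makespan ratio | Lower bounds assume |
|---|---|---|---|
| chains | $\Theta(\lambda(mT))$, already for $m=1$ | $\Theta(\lambda(m))$ | $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$ |
| fixed depth $h\ge2$ | $h$ | $h$ | $\mathrm P\ne\mathrm{NP}$ |

As in any time-indexed model, running times may depend polynomially on $T$. For the makespan they may depend polynomially on the bound $lb$ of Section 2. The lower bounds hold against such algorithms too.

Section 2 gives the relaxations we use, and Section 3 compares the results with earlier ones. The lower bounds, which are the main contribution, are proved in Section 4. Section 5 gives matching algorithms. Section 6 measures what is gained by letting intensities vary at all.

## 2. Two relaxations

For each activity $i$ and each interval $I$ of periods inside its window, introduce a weight $\varphi^{iI}\ge0$, intensities $x^{iI}_t$ and external usages $y^{iI}_{kt}$ for $t\in I$. We minimize $\sum c^k_ty^{iI}_{kt}$ subject to the following constraints, taken over all indices:

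$$\sum_I\varphi^{iI}=1,\qquad \sum_{t\in I}x^{iI}_t=\varphi^{iI},\qquad 0\le x^{iI}_t\le a^i\varphi^{iI},\tag{1a}$$

$$0\le q^i_kx^{iI}_t-y^{iI}_{kt}\le b^k_t\varphi^{iI},\qquad 0\le y^{iI}_{kt}\le \bar b^k_t\varphi^{iI},\tag{1b}$$

$$\sum_{I:\,\max I<t}\varphi^{iI}\ \ge\sum_{I:\,\min I\le t}\varphi^{jI},\qquad (i,j)\in A,\tag{1c}$$

$$\sum_{i,I}\big(q^i_kx^{iI}_t-y^{iI}_{kt}\big)\le b^k_t,\qquad \sum_{i,I}y^{iI}_{kt}\le \bar b^k_t.\tag{1d}$$

A feasible plan yields a solution of the same cost. Give weight 1 to the interval from the first to the last period of each activity, and divide the external usage among the activities in proportion to their loads. Hence the value of (1) is at most the optimal cost. Interval variables are used in [22], and (1c) is the precedence constraint of Christofides et al. [4].

For the makespan problem, scale all capacities to 1. Activity $i$ then needs at least $p^i=\lceil\max\{1/a^i,\max_kq^i_k\}\rceil$ periods. Let $lb$ be the larger of $\lceil\max_k\sum_iq^i_k\rceil$ and the length of a longest path with respect to the $p^i$. This is a lower bound on the makespan. It slightly strengthens the one in [15, Section 7.2].

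## 3. Comparison with earlier results

Nearly logarithmic hardness is known for non-preemptive job shops [16], and related bounds hold for non-preemptive jobs that share resources [8]. These constructions exploit the impossibility of interrupting an operation, which our model allows. For machine minimization with prescribed alternative intervals, Chuzhoy and Naor [6] proved hardness $\Omega(\log\log n)$. The order $\log n/\log\log n$ is known to be tight for congestion in directed graphs [5].

Two papers are closest to ours.

* Sandeep [20] proved that vector scheduling in dimension $d$ is hard to approximate within $(\log d)^{1-\varepsilon}$, unless NP has randomized quasi-polynomial algorithms. The best upper bound is $O(\lambda(d))$ [12].
* Guruswami, Ren and Tang [10] considered $n$ unit jobs with prescribed machines and arbitrary precedence constraints. They proved hardness $(\log n)^\gamma$ for some $\gamma>0$, unless NP has quasi-polynomial algorithms.

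Both amplify a coloring gap by a product construction. The use of cliques as resources goes back to Chekuri and Khanna [2], and we take from [10] the idea of passing a coloring through many stages.

Our new step produces, from a graph on $n$ vertices, hyperedges of size $s=\Theta(\log n)$ while using only $s^{O(s)}$ of them. This count is what makes the bounds tight, and it improves both results above (Corollary 1). The algorithms of Section 5 adapt known rounding methods, which we credit there.

## 4. Computational complexity

### 4.1. A gap theorem for hypergraphs

A set of vertices is *independent* if it contains no edge. We start from a theorem of Khot [14], in the form stated and used by Mastrolilli and Svensson [16].

> For every sufficiently large constant $\kappa$ there is a constant $\Delta$ such that, for $n$-vertex graphs of maximum degree at most $\Delta$, it is NP-hard to distinguish $\kappa$-colorable graphs from graphs with no independent set of size $n/\kappa^{(\log\kappa)/25}$.

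Fix such a $\kappa\ge64$ with $(\log\kappa)/25\ge27$, and put $\delta=\kappa^{-27}$.

**Theorem 1.** *There are a constant $c$ and a deterministic algorithm with running time $n^{O(\log\log n)}$ that transform a formula of length $n$ into an $s$-uniform hypergraph $H=(U,E)$ and an integer $K$, where*
$$s=\Theta(\log n),\qquad s\le K\le s^c,\qquad |U|,|E|\le s^{cs},$$
*with the following properties.*

*(i) If the formula is satisfiable, then $U$ has a $K$-coloring in which the vertices of every edge have distinct colors.*

*(ii) Otherwise, every independent set has fewer than $|U|/K^3$ vertices.*

We use the two-point sampling of Chor and Goldreich [3]. The *density* of a subset is its size divided by that of the ground set.

**Lemma 1.** *Let $X$ be a nonempty finite set, $\eta>0$ and $M=\lfloor 2s/\eta\rfloor+1$. In time polynomial in $|X|$ and $M$, one can construct at most $4\max\{|X|,M\}^2$ lists, each of $M$ elements of $X$, such that any $s$ or fewer subsets of density at least $\eta$ are all met by one of the lists.*

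*Proof.* Take a prime $p$ between $\max\{|X|,M\}$ and twice this number. Map $\{0,\dots,p-1\}$ to $X$ by reduction modulo $|X|$. Every element has at least $p/(2|X|)$ preimages. For $y,z\in\mathbb Z_p$, list the images of $y+iz \bmod p$ for $0\le i<M$.

For random $y,z$ the entries are pairwise independent. Each lies in a given set of density at least $\eta$ with probability at least $\eta/2$. By Chebyshev's inequality, the list misses that set with probability at most $2/(M\eta)<1/s$. A union bound completes the proof. □

*Proof of Theorem 1.* Apply Khot's reduction, and let $G$ be the resulting graph, with vertex set $V$. Taking disjoint copies, we may assume that $|V|$ is at least the length of the formula. We now write $n=|V|$. We may also assume that $G$ has an edge, since otherwise the formula is satisfiable. Put
$$\rho=\lceil\log_2\log_2n\rceil,\qquad s=2^\rho,\qquad U=V^{2\rho},\qquad K=\kappa^{2\rho}.$$
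A *box* is a subset of $U$ obtained by fixing some coordinates. Its other coordinates are *free*.

Apply Lemma 1 twice. With $X=E(G)$ and $\eta=\delta/\Delta$ we get a family $\mathcal L_1$ of lists of length $M_1=O(s)$. With $X=U$ and $\eta=1/(sK^3)$ we get a family $\mathcal L_2$ of lists of length $M_2=s^{O(1)}$. Orient the edges of $G$ arbitrarily.

An edge of $H$ is produced on a complete binary tree of depth $\rho$, whose root carries the box $U$.

1. Choose lists $Y_0,\dots,Y_{\rho-1}\in\mathcal L_1$ and $Y_\rho\in\mathcal L_2$.
2. At each node of depth $j<\rho$, with box $B$, choose a free coordinate $i$ and an edge $vw$ from $Y_j$. The two children get the boxes $B\cap\{u_i=v\}$ and $B\cap\{u_i=w\}$.
3. At each leaf, choose a point from $Y_\rho$, and overwrite those of its coordinates that are fixed in the box of the leaf.

The leaf boxes are disjoint, so we obtain $s$ distinct points. Let $E$ consist of all sets obtained in this way. The number of choices is at most
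$$|\mathcal L_1|^\rho\,|\mathcal L_2|\,(2\rho M_1)^sM_2^s\le n^{O(\rho)}s^{O(s)}=s^{O(s)},\tag{2}$$
because $n\le2^s$ and $\rho=\log_2s$. The same bound holds for $|U|$ and for the running time. Since $s\le2\log_2n$, it equals $n^{O(\log\log n)}$.

*Proof of part (i).* Color a point of $U$ by the sequence of the colors of its coordinates in a $\kappa$-coloring of $G$. Two points of one edge of $H$ are separated at some node of the tree. In the coordinate chosen at that node they are adjacent in $G$. Hence their colors differ.

*Proof of part (ii).* Now every independent set of $G$ has fewer than $\delta n$ vertices. Let $S\subseteq U$ have density at least $K^{-3}$. We find an edge of $H$ inside $S$.

**Claim 1.** Let $B$ be a box with $f\ge\rho$ free coordinates, in which $S$ has density $\theta\ge1/(sK^3)$. For a free coordinate $i$, let $V_i$ be the set of $v\in V$ such that $S$ has density at least $\theta/2$ in $B\cap\{u_i=v\}$. Then, for some $i$, at least a fraction $\delta/\Delta$ of the edges of $G$ lie inside $V_i$.

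*Proof.* For each free $i$, at most half of the points $u\in S\cap B$ have $u_i\notin V_i$. So a point of $S\cap B$ has, on average, at least $f/2$ free coordinates with $u_i\in V_i$. Consequently, at least a third of these points have $f/4$ or more such coordinates.

Suppose that $|V_i|\le2\delta n$ for every free $i$. The free coordinates of a uniform point of $B$ are independent. A union bound over sets of coordinates gives
$$\theta/3\le2^f(2\delta)^{f/4}=(32\delta)^{f/4}\le(32\delta)^{\rho/4}.$$
On the other hand, $\theta/3\ge(2\kappa^6)^{-\rho}/3\ge(6\kappa^6)^{-\rho}$. Together these imply $\kappa^3\le32\cdot6^4$, which is false for $\kappa\ge64$.

Thus $|V_i|>2\delta n$ for some $i$. A maximal matching inside $V_i$ leaves an independent set uncovered, so it has more than $\delta n/2$ edges. The graph has at most $\Delta n/2$ edges in all, which proves the claim. □

We build the tree level by level, so that $S$ has density at least $2^{-j}K^{-3}$ in every box of depth $j$. At depth $j<\rho$, Claim 1 supplies a coordinate and a set of edges of density at least $\delta/\Delta$ for each of the $2^j\le s$ boxes. One list $Y_j\in\mathcal L_1$ meets all these sets. Splitting each box along an edge from its set loses at most a factor 2 in density.

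For each leaf, consider the points of $U$ that land in $S$ after overwriting. Their density in $U$ equals the density of $S$ in the leaf box, which is at least $1/(sK^3)$. One list $Y_\rho\in\mathcal L_2$ meets all these $s$ sets. The corresponding choices in step 3 give an edge contained in $S$. □

Below we use the following observation: if $z\le s^{O(s)}$, then $\lambda(z)=O(s)$.

### 4.2. Chains

**Theorem 2.** *There is a constant $\gamma>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, no polynomial algorithm*

*(i) has capacity factor $\gamma\lambda(T)$ for chains with one resource and all sufficiently large $T$, or*

*(ii) approximates the makespan of chains within $\gamma\lambda(m)$ for all sufficiently large $m$.*

*This holds even if all $a^i=1$, all demands are 0 or 1, all capacities are 1, there is no external capacity, and every window is the whole horizon.*

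*Proof of part (i).* Take $H$ and $K$ from Theorem 1. Let $e_1,\dots,e_L$ be a sequence of $K|U|$ *rounds*, each listing all edges of $H$ once. For each $u\in U$, create a chain of activities $(u,1),\dots,(u,KL)$. Activity $(u,gK)$ has demand 1 if $u\in e_g$, and all other demands are 0. It is convenient to assign the activities $(u,(g-1)K+1),\dots,(u,gK)$ to the round containing position $g$. Let $T=KL+K-1$.

Suppose $\chi:U\to\{0,\dots,K-1\}$ is a coloring as in Theorem 1(i). Execute $(u,j)$ in period $j+\chi(u)$. The demands belonging to position $g$ fall into the periods $gK,\dots,gK+K-1$, and no two of them coincide. These ranges are disjoint for different $g$, so the plan is feasible.

Now suppose Theorem 1(ii) applies, and consider any plan. Let $j+\sigma(u,j)$ be the last period of $(u,j)$, and put $\sigma(u,0)=0$. Along a chain, $\sigma$ is nondecreasing and at most $K-1$. Hence it increases at no more than $(K-1)|U|$ activities altogether, and some round contains no increase.

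In that round, $\sigma(u,\cdot)$ has a constant value $\chi(u)$. Each activity $(u,j)$ of the round is executed entirely in period $j+\chi(u)$, since its predecessor ends in the period before. Some value of $\chi$ is taken by at least $|U|/K$ vertices, and these contain an edge. That edge occurs in the round and produces a load of $s$ in one period.

An algorithm with capacity factor below $s$ therefore decides satisfiability. The instance has size $s^{O(s)}$ and $T\le s^{O(s)}$, so $\gamma\lambda(T)<s$ for a small enough constant $\gamma$. □

The same instances show that the cost cannot be approximated within any finite factor if external capacity is unlimited and the free capacity is enlarged by $\gamma\lambda(T)$.

For part (ii) we use a second construction. Given an $s$-uniform hypergraph $H=(U,E)$ and integers $h,\beta$, let $P(H,h,\beta)$ have a chain $(u,1),\dots,(u,h)$ for each $u\in U$, with all $a^i=1$. For each $e\in E$ and $g\le h$ there is a resource $(e,g)$ of capacity $\beta$. Activity $(u,g)$ demands one unit of $(e,g)$ for every edge $e\ni u$.

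**Lemma 2.** *(i) If $H$ has a $K$-coloring in which no color occurs more than $\beta$ times in any edge, then $P(H,h,\beta)$ has a feasible plan with $K+h-1$ periods.*

*(ii) If every independent set has fewer than $\varepsilon|U|$ vertices, then every $\alpha$-feasible plan uses at least $h/(\alpha\beta/s+h\varepsilon)$ periods.*

*Proof.* For (i), use the colors $0,\dots,K-1$ and execute $(u,g)$ in period $g+\chi(u)$.

For (ii), fix a period $t$. For each $g$, the vertices $u$ with $x^{(u,g)}_t>\alpha\beta/s$ form an independent set, because an edge $e$ among them would overload $(e,g)$. Each chain executes at most one activity in period $t$, with intensity at most 1. So the intensities in that period sum to at most $|U|(\alpha\beta/s+h\varepsilon)$. Over all periods they sum to $h|U|$. □

*Proof of Theorem 2(ii).* Apply Lemma 2 to the hypergraph of Theorem 1, with $h=K$, $\alpha=\beta=1$ and $\varepsilon=K^{-3}$. The minimum makespan is below $2K$ in the satisfiable case. Otherwise it is at least $K/(1/s+1/K^2)\ge sK/2$. The gap exceeds $s/4$, while $m=K|E|\le s^{O(s)}$. □

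*Example 1.* Let $H$ consist of all $s$-subsets of a set of size $s^3$. The instance $P(H,s,1)$ has $lb=s$ and $m\le s^{3s+1}$. By Lemma 2 with $\varepsilon=s^{-2}$, its minimum makespan is at least $s^2/2$. Thus, with no complexity assumption, the optimum for chains can exceed $lb$ by a factor $\Omega(\lambda(m))$. □

### 4.3. Bounded depth

Guruswami and Lee [9, Theorem 1.1] proved the following.

> For all constants $Q,K\ge2$ and $\varepsilon>0$, it is NP-hard to distinguish $QK$-uniform hypergraphs having a $K$-coloring in which each color occurs at least $Q-1$ times in every edge from those whose independent sets all have fewer than $\varepsilon|U|$ vertices.

In the first case, no color occurs more than $Q+K-1$ times in an edge.

**Theorem 3.** *For every fixed $h\ge2$ and $\zeta>0$, it is NP-hard to achieve capacity factor $h-\zeta$ or makespan ratio $h-\zeta$. This holds even for chains of $h$ activities with constant capacities.*

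*Proof.* Take $Q=K^2$, $\varepsilon=K^{-2}$ and $\beta=Q+K-1$. By Lemma 2, the instance $P(H,h,\beta)$ has a feasible plan with $K+h-1$ periods in the first case. In the second case, every $\alpha$-feasible plan needs at least
$$\frac{hK}{\alpha(1+1/K)+h/K}$$
periods. For $\alpha=1$, the ratio of these two numbers tends to $h$ as $K\to\infty$. For $\alpha=h-\zeta$ and large $K$, the second number exceeds $K+h-1$. Taking $T=K+h-1$ then gives the claim about the capacity factor. □

### 4.4. Two other scheduling problems

In *vector scheduling*, nonnegative vectors of dimension $d$ are assigned to identical machines so as to minimize the largest coordinate of a machine total.

**Corollary 1.** *Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, every polynomial algorithm has ratio $\Omega(\lambda(d))$ for vector scheduling. Under the same assumption, every polynomial algorithm has ratio $\Omega(\lambda(n))$ for the makespan of $n$ unit jobs with prescribed machines and arbitrary precedence constraints.*

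*Proof.* Take $H$ and $K$ from Theorem 1. For vector scheduling, use $K$ machines and the incidence vectors of the vertices, so that $d=|E|$. The optimum is 1 in the satisfiable case and $s$ otherwise.

For unit jobs, use the construction of [10, Section 3] with $K$ colors, $K$ bridging layers and color multiplicity 1. Its size is polynomial in $K$ and the size of $H$. By Lemma 3.2 of [10], its makespan is at most $3K$ if $H$ has a coloring as in Theorem 1(i). By Lemma 3.4 of [10], the makespan is at least $K(s+2)$ if all independent sets have fewer than $|U|/K^2$ vertices. □

The first bound matches the algorithm of Harris and Srinivasan [12].

## 5. Matching algorithms

### 5.1. Chains

Let $\alpha(z)$ be the least integer $\alpha\ge3$ with $(\alpha/e)^\alpha\ge5z$. Then $\alpha(z)=O(\lambda(z))$. Let $X_1,X_2,\dots$ be independent variables in $[0,1]$ whose means sum to at most 1. For $\alpha=\alpha(z)$, put
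$$\Phi=\alpha^{-\alpha}\prod_j\big(1+(\alpha-1)X_j\big).$$
Convexity of the exponential and independence give
$$\Phi\ge\alpha^{\sum_jX_j-\alpha},\qquad \mathbb E\,\Phi\le(e/\alpha)^\alpha\le1/(5z).\tag{3}$$
Conditional expectations of $\Phi$ are products and are easy to compute. We can therefore fix random choices one at a time without increasing the expectation of a sum of such terms [18].

Part (i) below is randomized rounding in the sense of Raghavan and Thompson [19]. Part (ii) follows the random delays of [21] and their use for preemptive job shops in [1].

**Theorem 4.** *For chains, there are deterministic polynomial algorithms that find*

*(i) for every feasible instance, an $\alpha(mT)$-feasible plan of at most twice the optimal cost;*

*(ii) for the makespan problem, a feasible plan with at most $2(\alpha(m)+1)\,lb$ periods.*

*Proof of part (i).* Solve (1), and regard $\varphi^{i\cdot}$ as the distribution of a random interval $I^i$. For consecutive activities $i,j$ of a chain, sort the intervals of $i$ by their last period and those of $j$ by their first period. Match the two distributions in these orders. By (1c), the resulting coupling always has $\max I^i<\min I^j$.

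These couplings form a unit flow in a layered network with nodes $(i,I)$. Decomposing it into paths gives a distribution, with polynomial support, on sequences of intervals for the chain. The marginals are the given ones.

Draw a sequence independently for each chain. If activity $i$ gets interval $I$, give it the intensities $x^{iI}/\varphi^{iI}$ and the external usages $y^{iI}/\varphi^{iI}$. The result is a plan, and its expected cost is the value $v$ of (1).

A chain executes at most one activity per period. By (1b), it contributes at most $b^k_t$ to the free usage and at most $\bar b^k_t$ to the external usage of resource $k$ in period $t$. By (1d), the expected totals satisfy the same bounds. Zero capacities are never used, so we can normalize by the positive ones. This gives at most $2mT$ sums to which (3) applies with $z=mT$.

Add their terms $\Phi$ to the cost divided by $2v$. If $v=0$, the cost is always zero and we omit that summand. The expectation of the total is at most $2/5+1/2<1$, so we can find an outcome with total below 1. Its cost is at most $2v$, and by (3) each normalized sum is below $\alpha(mT)$.

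*Proof of part (ii).* Execute each chain without gaps, giving activity $i$ intensity $1/p^i$ for $p^i$ periods. Delay the chains independently and uniformly by $0,\dots,lb-1$ periods. The plan has at most $2\,lb$ periods.

The load $Z_{kt}$ of resource $k$ in period $t$ is a sum of independent variables in $[0,1]$, and its mean is at most $\sum_iq^i_k/lb\le1$. Let $\Phi_{kt}$ be its term from (3), with $\alpha=\alpha(m)$.

Replace period $t$ by $\Lambda_t=\max\{1,\lceil\max_kZ_{kt}\rceil\}$ periods, dividing its intensities equally among them. This makes the plan feasible. Since $\alpha^y\ge1+y$ for $y\ge0$, (3) gives $\Lambda_t\le\alpha+\sum_k\Phi_{kt}$. The right-hand side has expectation below $\alpha+1$. Sum over $t$ and fix the delays one at a time. □

### 5.2. Bounded depth

Here the rounding is independent of the number of resources. We give each level of the network its own range of quantiles, in the spirit of the rounding for the time-cost trade-off problem in [7].

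**Theorem 5.** *For arbitrary networks of depth $h$, one can find in polynomial time*

*(i) for every feasible instance, an $h$-feasible plan of at most $h$ times the optimal cost;*

*(ii) for the makespan problem, a feasible plan with at most $h\cdot lb$ periods.*

*Proof.* Let $g_i\le h$ be the largest number of activities on a path ending in $i$. Solve (1), and let $I^i$ be as before. Define
$$S_i=\min\Big\{t:\Pr(\min I^i\le t)>\frac{g_i-1}{h}\Big\},\qquad C_i=\min\Big\{t:\Pr(\max I^i\le t)\ge \frac{g_i}{h}\Big\}.$$
The probability that $I^i$ starts before $S_i$ is at most $(g_i-1)/h$. The probability that it ends after $C_i$ is at most $1-g_i/h$. Hence the intervals contained in $\{S_i,\dots,C_i\}$ have total weight $w_i\ge1/h$.

Sum $x^{iI}$ and $y^{iI}$ over these intervals and divide by $w_i$. By (1a), the resulting intensities sum to 1 and do not exceed $a^i$. Every free and external usage, and hence the cost, is at most $h$ times its value in (1).

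If $(i,j)\in A$, then (1c) gives
$$\Pr(\max I^i<S_j)\ge\Pr(\min I^j\le S_j)>(g_j-1)/h\ge g_i/h.$$
So $C_i<S_j$, and the precedence constraints hold. This proves (i).

For (ii), activities with the same value of $g_i$ are unrelated. They can be executed together at intensity $1/lb$ for $lb$ periods. Do this for each of the $h$ levels in turn. □

## 6. The value of varying the intensities

Call a plan *level* if every activity has one constant intensity in an interval of periods and intensity zero elsewhere. The planner still chooses that intensity. This is the continuous-resource analogue of moldable scheduling, whose approximability for one resource is determined in [13]. We compare the two optimum values.

**Theorem 6.** *In the makespan problem with an arbitrary network, some feasible level plan is at most $3\ln m+4$ times as long as an optimal plan. Whenever $m$ is a power of 2, there is a series-parallel instance in which every feasible level plan is at least $1+(\log_2m)/7$ times as long as an optimal plan.*

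For the upper bound, we spread each activity evenly over its span, as in the average-rate rule of Yao et al. [24]. We then stretch time unevenly, and bound the loads by the covering argument of the Hardy–Littlewood maximal inequality.

*Proof of the upper bound.* Scale the capacities to 1. Let $x$ be a feasible plan with $T$ periods, and let $I_i$ be the interval from the first to the last period of activity $i$. Put $\omega=2(1+\ln m)$ and $W=\omega T/2$.

For a nonnegative array $\nu=(\nu_{kt})$ with sum $W$, define
$$\mu_t=\omega+\sum_k\nu_{kt},\qquad L_{kt}=\sum_{i:\,t\in I_i}\frac{q^i_k}{\mu(I_i)}.$$
Here $\mu(I)=\sum_{t\in I}\mu_t$, and $\nu_k(I)$ is defined likewise. The $L_{kt}$ depend continuously on $\nu$. Map $\nu$ to the set of arrays with sum $W$ that are supported on the pairs maximizing $L_{kt}$. Kakutani's theorem gives a fixed point $\nu$. Let $L=\max_{k,t}L_{kt}$ at this point, and put
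$$M_k(t)=\max_{I\ni t}\nu_k(I)/\mu(I)\le1,$$
where the maximum is over intervals.

Each $x^i$ sums to 1 on $I_i$, and $x$ is feasible. Therefore
$$LW=\sum_k\sum_iq^i_k\,\frac{\nu_k(I_i)}{\mu(I_i)}\le\sum_k\sum_t\sum_iq^i_kx^i_tM_k(t)\le\sum_k\sum_tM_k(t).$$

For $y>0$, the set $\{t:M_k(t)>y\}$ is a union of intervals with $\nu_k(I)>y\omega|I|$. A minimal subfamily with the same union covers no period more than twice. So this set has at most $2W_k/(\omega y)$ elements, where $W_k=\sum_t\nu_{kt}$. By concavity in the $W_k$,
$$LW\le\sum_k\int_0^1\min\Big\{T,\frac{2W_k}{\omega y}\Big\}dy\le m\int_0^1\min\Big\{T,\frac{T}{my}\Big\}dy=T(1+\ln m)=W.$$
Thus $L\le1$.

Replace period $t$ by $\lceil\mu_t\rceil$ periods, and execute each activity at constant intensity throughout the image of $I_i$. The precedence constraints are preserved. The intensity is at most $1/|I_i|\le a^i$, and every load is at most $L$. The number of periods is at most $\omega T+W+T=(3\ln m+4)T$.

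*Proof of the lower bound.* Let $m=2^{J}$, $B=21+3J$ and $T_j=(2B)^j$. For $j\le J$ we define a project $G_j$ on $2^j$ resources of capacity 1, with all $a^i=1$. The project $G_0$ is one activity of demand 1.

To obtain $G_j$, split the resources into halves $R'$ and $R''$. Put $2B$ copies of $G_{j-1}$ in series, alternately on $R'$ and on $R''$. Add one unrelated activity with demand $T_j/2$ on every resource in $R'$.

By induction, $G_j$ has a feasible plan with $T_j$ periods: the added activity runs exactly while the copies on $R''$ are executed.

We claim that a feasible level plan has length at least $F_j=(1+j/7)T_j$, even in continuous time and without maximum intensities. This is clear for $j=0$. In this relaxed setting, multiplying the capacities by a constant divides the minimum length by that constant.

Write $F=F_{j-1}$. Cut a level plan for $G_j$ into $2B$ consecutive segments, each containing one copy of $G_{j-1}$. Each segment has length at least $F$. Write the total length as $2BF+X$.

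The added activity uses $\xi\le1$ units of each resource in $R'$ throughout an interval $I$, where $\xi|I|=T_j/2$. Suppose that $I$ contains $n'$ segments with copies on $R'$. Each of them has length at least $F/(1-\xi)\ge F+\xi F$, so $X\ge n'\xi F$. The interval $I$ overlaps at most $2n'+3$ segments. Hence
$$T_j/2=\xi|I|\le\xi(2n'+3)F+X\le3X+3F.$$
By the choice of $B$, we have $F\le T_j/42$. It follows that $X\ge T_j/7$, and so $2BF+X\ge F_j$. □

## 7. Conclusions and future work

For chains and for networks of fixed depth, the relaxation (1) and the bound $lb$ give the best worst-case guarantees attainable in polynomial time, under the stated complexity assumptions. The guarantees are optimal up to a constant factor for chains and exactly optimal for fixed depth. Additional cutting planes may help greatly on particular instances, but no efficiently separable family can lead to a polynomial algorithm that beats these thresholds.

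The lower bounds also apply to general networks of unbounded depth, for which we prove no matching upper bound. Our makespan instances for chains let an activity use many resources at once, so they say nothing about preemptive job shops. It would also be interesting to obtain the order of growth in Theorem 2 from $\mathrm P\ne\mathrm{NP}$ alone.
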